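# Dropout for Matrix Factorization Can Explode at Arbitrarily Small Step Sizes

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout for matrix factorization takes gradient steps on randomly selected columns of two factors. Its expected loss equals a deterministic regularized objective, on which gradient descent with a small constant step size is stable. We show that dropout does not inherit this stability. Let the data matrix have rank at least two and distinct nonzero singular values. Above a fixed number of columns, from almost every initialization and for every sufficiently small constant step size, the factors grow doubly exponentially with positive probability. In particular, the expected objective tends to infinity. The same holds for step sizes $c(t+1)^{-\alpha}$ with any $0<\alpha<1/2$ and any $c>0$, once the number of columns exceeds a bound depending only on the data and on $\alpha$. The exponent $1/2$ is sharp: for $\alpha\ge1/2$, an explicit condition on $c$ excludes explosion at every width and dropout rate. The proof shows that the masks alone can steer the columns. A few of them form a lever, in which bounded columns force others to become arbitrarily large.

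## 1 Introduction

Dropout [1] trains a model by suppressing a random subset of its units at each iteration. In a factorization $X\approx UV^\top$, the units are the $d$ pairs of columns of $U$ and $V$. Each pair is retained with probability $\theta$, and the retained pairs take a gradient step on their own approximation error.

Cavazza et al. [2] showed that this procedure is stochastic gradient descent (SGD) on the squared loss plus a multiple of $\sum_k\|u_k\|^2\|v_k\|^2$. They treat $d$ as variable and adapt $\theta$ to it. Their iteration is written with a constant step size. Their simulations, in which the stochastic and deterministic formulations track each other, use steps of order $1/t$.

This work asks how fast the step size must decay for the iteration to be stable at every $d$. There are good reasons to expect that no decay is needed. The set of masks is finite, so the noise is bounded on bounded sets. The regularizer penalizes every large rank-one term. Moreover, a small constant step is stable both for the deterministic formulation and for dropout with tied factors $U=V$. We show that this expectation is nevertheless false.

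**Paper contributions.** We consider step sizes $\eta_t=c(t+1)^{-\alpha}$ with $0\le\alpha\le1$.

1. For $\alpha<1/2$, generic data of rank at least two, and enough columns, we prove that dropout explodes with positive probability from almost every initialization, however small $c$ is. The number of columns required does not depend on $c$, on $\theta$, or on the initialization.
2. For $\alpha\ge1/2$ and small $c$, we prove that explosion has probability zero at every width. For $\alpha>1/2$ the iterates are almost surely bounded, without any projection.
3. For a constant step $\eta$, we determine the scale of the phenomenon. Up to exponents that can be made arbitrarily small by increasing the width, the fastest explosions start after $\eta^{-2}$ iterations and have probability $\exp(-\eta^{-2})$.

**Paper outline.** Section 2 discusses earlier work. Section 3 defines the iteration and treats the stable cases. Section 4 states the main results, and Section 5 describes the construction behind them. Section 6 concludes. Proofs not given in the text are in the Supplementary Material.

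## 2 Related Work

The minimizers of the dropout objective are described through the squared nuclear norm in [2, 3, 4]. For the stochastic iteration, the closest work is that of Senen-Cerda and Sanders [5]. They prove almost sure convergence for square-summable step sizes when the iterates are projected onto a compact set. For linear regression, Li et al. [6] show that dropout with a small constant step has a unique stationary distribution.

General boundedness results for SGD, such as [7, 8], assume a globally Lipschitz gradient, which fails here. Without that assumption, Patel et al. [9] show that SGD with diminishing steps either approaches stationary points or diverges. Our results say when divergence occurs for dropout.

De Sa et al. [10] observed that a gradient step on a quartic has a region of divergence, and that an unlucky run of SGD may enter it. Hutzenthaler et al. [11] used rare events with doubly exponential growth to prove that the moments of Euler's scheme for stochastic differential equations can diverge. The last stage of our argument uses the same growth mechanism. In [11], unbounded noise carries the iterate into the unstable region. For dropout, that region recedes to infinity as the step size shrinks, and the main problem is whether any sequence of masks reaches it. For projections onto finitely many affine subspaces, by contrast, every sequence has a bounded orbit [12].

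Pashakhanloo and Zavatone-Veth [13] describe a drift of minibatch SGD along the scaling symmetry of linear autoencoders. In our construction the large columns remain nearly balanced, and the rank-one terms themselves grow. Yuan et al. [14] show experimentally that adversarial masks can damage training. We also use the conservation of imbalance under gradient flow [15]. The lever is inspired by tensor decompositions whose terms diverge while their sum stays bounded [16]. We are not aware of an earlier proof that dropout of fixed width can diverge at arbitrarily small step sizes.

## 3 Dropout Iteration and Safe Step Sizes

Let $X\in\mathbb R^{m\times n}$, $U\in\mathbb R^{m\times d}$, $V\in\mathbb R^{n\times d}$ and $W=(U,V)$. Unmarked norms are Euclidean or Frobenius norms. We call $w_k=(u_k,v_k)$ the $k$-th *column* and put
$$A_k=u_kv_k^\top,\qquad \mu_k=\min(\|u_k\|^2,\|v_k\|^2),\qquad \delta_k=\|u_k\|^2-\|v_k\|^2 .$$
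We call $A_k$ its *product* and $\delta_k$ its *imbalance*. Note that $\mu_k\le\|A_k\|$ and $\|w_k\|^2=2\mu_k+|\delta_k|$.

A *mask* is a set $S\subseteq[d]$ of retained columns. Its *residual* is $R_S=X-Z_S$, where $Z_S=\sum_{k\in S}A_k$. Write $R\cdot(u,v)=(Rv,R^\top u)$. At time $t$, dropout includes each index in $S$ independently with probability $\theta\in(0,1)$ and updates
$$w_k\leftarrow w_k+\eta_t\,R_S\cdot w_k\quad(k\in S),\qquad \eta_t=c(t+1)^{-\alpha}.\tag{1}$$
This is iteration (2) of [2], with the factor $2/\theta$ absorbed in the step size. It is SGD on $f/2$, where
$$f(W)=\mathbb E\|R_S\|^2=\|X-\theta UV^\top\|^2+\theta(1-\theta)\sum_k\|A_k\|^2.\tag{2}$$
After rescaling the factors by $\sqrt\theta$, this is the deterministic objective of [2]. A step changes the imbalance of a retained column only at second order:
$$\delta_k'-\delta_k=\eta_t^2\big(\|R_Sv_k\|^2-\|R_S^\top u_k\|^2\big).\tag{3}$$

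We first record two elementary cases in which a constant step is safe.

**Proposition 1.** *For sufficiently small $c$, gradient descent on $f$ is bounded. If $X$ is symmetric and $U_0=V_0$, then for sufficiently small $c$ iteration (1) is bounded for every sequence of masks.*

*Proof.* The set where $f\le f(W_0)$ and $\sum_k|\delta_k|\le\|W_0\|^2+1$ is compact. For small $c$, a gradient step from this set lowers $f$ by at least $\eta_t\|\nabla f\|^2/2$. As in (3), it raises $\sum_k|\delta_k|$ by at most $\eta_t^2\|\nabla f\|^2$. The total increase is at most $2cf(W_0)\le1$, so the iterates stay in the set.

In the tied case $U=V$ is preserved. Let $M\ge2\|X\|$ bound all initial $\|u_k\|^2$, and let $c\le1/(2dM)$. While all $\|u_k\|^2\le M$, we have
$$0\preceq I+\eta_tR_S\preceq(1+\eta_tM/2)I-\eta_tu_ku_k^\top\qquad(k\in S).$$
Hence $x=\|u_k\|^2$ is replaced by at most $(1+\eta_tM/2)\,x\,(1+\eta_tM/2-\eta_tx)$. This expression is increasing on $[0,M]$ and is at most $M$ at $x=M$. ∎

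For untied factors, decay at the rate $t^{-1/2}$ suffices.

**Proposition 2.** *Let $X,d,\theta,W_0$ be arbitrary. Suppose that $\alpha\ge1/2$ and $c\|W_0\|^2+4c^2\|X\|^2\le1$. There is a random variable $\Phi^*$ with an exponential tail such that, for all $t$,*
$$\|W_t\|^2\le\|W_0\|^2+\Big(3+4\|X\|^2\sum_{s<t}\eta_s^2\Big)\Phi^*.\tag{4}$$
*Thus, almost surely, $W_t$ is bounded if $\alpha>1/2$, and $\|W_t\|^2=O(\log t)$ if $\alpha=1/2$.*

## 4 Explosion with Slowly Decaying Step Sizes

We say that a run *explodes* if, for some $b>1$, we have $\min_k\mu_k\ge\exp(b^t)$ at all large times $t$. By (2), the objective then also grows doubly exponentially. The following is our main result.

**Proposition 3.** *Let $X$ have rank at least two and distinct nonzero singular values, and let $0\le\alpha<1/2$. There is $d_0=d_0(X,\alpha)$ such that the following holds for every $d\ge d_0$, every $\theta\in(0,1)$ and Lebesgue-almost every $W_0$. Iteration (1) explodes with positive probability*

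1. *for all sufficiently small $c>0$, if $\alpha=0$;*
2. *for all $c>0$, if $0<\alpha<1/2$.*

*In both cases $\mathbb E f(W_t)\to\infty$.*

Propositions 2 and 3 identify $1/2$ as the smallest exponent that is safe for all $d$. Since $\theta$ is arbitrary, the adaptive rate $\theta(d)$ of [2] does not change this threshold. By Proposition 1, "almost every" cannot be replaced by "every".

The next result measures how long an explosion takes to start and how rare it is.

**Proposition 4.** *Let $X$ be as above and let $0<\gamma<1$. For a constant step $\eta$, let $\tau$ be the first time at which $\eta\|W_t\|^2>1$. For $d\ge d_0(X,\gamma)$, every $\theta$ and almost every $W_0$, there is $\kappa>0$ such that the following holds for all small $\eta$. Every sequence of masks has $\tau\ge\kappa\eta^{-2}$, and*
$$e^{-\eta^{-2-\gamma}}\le\mathbb P\big(\tau\le\eta^{-2-\gamma}\text{ and the run explodes}\big)\le\mathbb P\big(\tau\le\eta^{-2-\gamma}\big)\le e^{-\kappa\eta^{-2+\gamma}}.$$

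**Remark 1.** The explosions we construct are far too rare to appear in simulations with small steps. They do, however, restrict what can be proved. For $\alpha<1/2$, the assumption that the iterates of (1) are almost surely bounded is false in general, and so is any bound on the expected objective that is uniform in time.

## 5 Steering the Factorization with Masks

After orthogonal changes of basis and a rescaling of $W$ and $c$, we may assume that
$$X=\sum_{i=1}^r\sigma_iE_{ii},\qquad 1=\sigma_1>\dots>\sigma_r>0,\qquad r\ge2,$$
where $E_{ij}=e_ie_j^\top$. Let $\mathbb M$ be the space of matrices supported on the leading $r\times r$ block. For a rank-one $A=uv^\top\in\mathbb M$, let
$$\mathcal T_A=\{xv^\top+uz^\top:x,z\in\mathbb R^r\}$$
be its tangent space. A family $B=(B_k)$ is *tangent* at $(A_k)$ if $B_k\in\mathcal T_{A_k}$ for all $k$. We write $B_S=\sum_{k\in S}B_k$.

The first ingredient is a set of columns that the masks can move in every direction. Rank-one matrices $A_1,\dots,A_h\in\mathbb M$ form an *engine* if

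- **(E1)** the only tangent $B$ with $\langle R_S,B_S\rangle\le0$ for all $S\subseteq[h]$ is $B=0$;
- **(E2)** the convex hull of $\{R_S:S\subseteq[h]\}$ contains the ball of radius $4$ about $0$ in $\mathbb M$.

Let $f_S=\frac12\|R_S\|^2$. The flow of the field $F_S=-\nabla f_S$ is the small-step limit of repeating the mask $S$.

**Proposition 5.** *There is $h=h(X)$ such that, from almost every initialization of $h$ columns, finite compositions of the forward flows of the $F_S$ come arbitrarily close to a state whose products form an engine.*

An engine can hold further columns at any positions of moderate size. To produce large columns we need a second ingredient.

Fix an even integer $K$, orthonormal vectors $a,a'\in\mathbb R^r$, and unit vectors $b_0,b_1\in\mathbb R^r$ with $\langle b_0,b_1\rangle=1/2$. Put $b_j=b_{j\bmod2}$. For $\lambda\ge1$, consider the $2K+1$ pairs
$$(\ell,y)=(\lambda^j,\,b_j)\quad(0\le j\le K),\qquad (\ell,y)=(\lambda^j,\,-b_j-b_{j-1}/\lambda)\quad(1\le j\le K).$$
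The *lever* with ratio $\lambda$ contains three matrices for each pair:
$$\ell\,ay^\top,\qquad-(\ell a+a')y^\top,\qquad a'y^\top.\tag{5}$$
The first two are *workers* and the third is a *pin*. There is one further pin, $-ab_0^\top$.

The lever has $3K+2$ *groups*, each of which sums to zero:

- the $2K+1$ triples (5);
- the $K$ triangles $\{\lambda^{j-1}ab_{j-1}^\top,\ \lambda^jab_j^\top,\ -\lambda^ja(b_j+b_{j-1}/\lambda)^\top\}$;
- the anchor $\{ab_0^\top,\,-ab_0^\top\}$.

The pins stay bounded as $\lambda$ grows, whereas the *top worker* $\lambda^Kab_0^\top$ does not. The next result says that the group sums determine the workers to first order.

**Proposition 6.** *Let $B$ be tangent at the workers of the lever, and let $B_G$ be its sum over the workers of a group $G$. Then*
$$\|B\|\le C_K\,\lambda^{K+1}\max_G\|B_G\|,$$
*where $C_K$ depends only on $K$.*

The constant exceeds the size $\lambda^K$ of the top worker by only a factor of order $\lambda$. For large $K$, this lets the lever reach size $1/\eta$ in almost the minimum possible number of steps, which is why we obtain the sharp exponent.

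Several levers together make a step unstable. It then remains to prevent later random masks from producing cancellations. Call a state *$\eta$-aligned* if $\mu_k\ge\eta^{-4}$ for all $k$ and, after replacing some $w_k$ by $-w_k$, all $u_k$ lie within angle $\pi/8$ of one vector and all $v_k$ lie within angle $\pi/8$ of another.

**Proposition 7.** *For every $\gamma>0$ there is $d_0(X,\gamma)$ such that the following holds for $d\ge d_0$, almost every $W_0$, and all sufficiently small $\eta$. For any step sizes $\eta_t\in[\eta/2,\eta]$, some sequence of $o(\eta^{-2-\gamma})$ masks leads from $W_0$ to an $\eta$-aligned state.*

**Proposition 8.** *Let $\eta$ be sufficiently small in terms of $d$ and $\theta$. If $W_{t_0}$ is $\eta$-aligned and $\eta_{t_0}\in[\eta/2,\eta]$, then (1) explodes with conditional probability at least some $p(d,\theta)>0$.*

*Proof of Proposition 3.* Every finite sequence of masks has positive probability. For $\alpha=0$, apply Propositions 7 and 8 with $\eta=c$ and $\gamma=1$.

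For $\alpha>0$, put $\gamma=1/\alpha-2$. Use the empty mask until a large time $T$, so that $W_T=W_0$, and set $\eta=\eta_T$. The step sizes at times $T,\dots,2T$ lie in $[\eta/2,\eta]$, and $T$ is of order $\eta^{-2-\gamma}$. The sequence of Proposition 7 therefore fits in this window, and Proposition 8 applies at its end. Finally, $\mathbb Ef(W_t)\to\infty$ by (2) and Fatou's lemma. ∎

## 6 Conclusions

Dropout and its deterministic formulation share an objective, but they are stable under different step sizes. A small constant step suffices for the deterministic formulation. Among power-law schedules, dropout is safe at every width exactly when the steps decay at least as fast as $t^{-1/2}$ and start small enough. We have not optimized the width $d_0$, which is large. The critical exponent at a fixed width remains open, as do the cases of rank-one data and repeated nonzero singular values.

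## Supplementary Material

### Proofs from Section 3: Dropout Iteration and Safe Step Sizes

**Proof of Proposition 2.** Let $H_t=\|W_t\|^2$, let $\Phi_t=\sum_k\mu_k$ at time $t$, and let $\tau$ be the first time with $\eta_tH_t>1$. Write $Z_t$ and $R_t$ for the sum and the residual of the mask used at time $t$. Until the last paragraph we use only that $\eta_t$ is nonincreasing, $cH_0\le1$ and $c\|X\|\le1/2$.

*Deterministic estimates.* For a retained column, both $\|u_k\|^2$ and $\|v_k\|^2$ change by $2\eta_t\langle R_t,A_k\rangle$ plus a nonnegative second-order term. These two terms sum to at most $\eta_t^2\|R_t\|^2\|w_k\|^2$. Put
$$\chi_t=2\langle R_t,Z_t\rangle+\|R_t\|^2=\|X\|^2-\|Z_t\|^2.$$
Summing over the columns gives, for $t<\tau$,
$$\Phi_{t+1}\le\Phi_t+\eta_t\chi_t,\qquad H_{t+1}\le H_t+2\eta_t\chi_t.\tag{6}$$
Multiply the second inequality by $\eta_t$ and sum over time. We have $\sum_s\eta_s(H_s-H_{s+1})\le cH_0\le1$ and $\|R_s\|^2\le2\|X\|^2+2\|Z_s\|^2$. Therefore
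$$\sum_{s<t}\eta_s^2\|R_s\|^2\le1+4\|X\|^2\sum_{s<t}\eta_s^2\qquad(t\le\tau).$$
For $t<\tau$ we also have $\eta_t\|R_t\|\le\eta_t\|X\|+\eta_tH_t/2\le1$. Hence (3) gives $|\delta_k'|\le|\delta_k|+\eta_t^2\|R_t\|^2\mu_k$. Since $H_t=2\Phi_t+\sum_k|\delta_k|$,
$$H_t\le H_0+\Big(3+4\|X\|^2\sum_{s<t}\eta_s^2\Big)\max_{s\le t}\Phi_s\qquad(t\le\tau).\tag{7}$$

*Tail of $\Phi$.* Let $p=\min(\theta,1-\theta)$. Some $k$ has $\|A_k\|\ge\Phi_t/d$. Conditioning on the rest of the mask shows that $\|Z_t\|\ge\Phi_t/(2d)$ with probability at least $p$.

Put $\tilde\chi_t=\max(\chi_t,-(\|X\|^2+1)/p)$. This variable is bounded, and its conditional mean is at most $-1$ whenever $\Phi_t$ is at least a constant $M_0$. So there is $\kappa_0>0$ such that, on this event, $e^{x\tilde\chi_t}$ has conditional mean at most $1$ for $0\le x\le\kappa_0$.

For each $s$, the process $\exp\big(\kappa_0\eta_s^{-1}\sum_{s\le j<t}\eta_j\tilde\chi_j\big)$, stopped at $\tau$ or when $\Phi_t<M_0$, is therefore a supermartingale. Every run of consecutive times with $\Phi_t\ge M_0$ starts at a value at most $M_1=\max(\Phi_0,M_0+c\|X\|^2)$. The maximal inequality and a union bound over the starting time give, for $M>M_1$,
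$$\mathbb P\Big(\max_{t\le\min(T,\tau)}\Phi_t\ge M\Big)\le\sum_{s<T}e^{-\kappa_0(M-M_1)/\eta_s}.\tag{8}$$

*Conclusion.* Under the hypotheses, $\sum_{s<t}\eta_s\le2c\sqrt t$. By (6) and induction, $\eta_tH_t\le cH_0+4c^2\|X\|^2\le1$, so $\tau=\infty$. Letting $T\to\infty$ in (8) shows that $\Phi^*=\sup_t\Phi_t$ has an exponential tail. Now (7) gives (4). ∎

### Proofs from Section 4: Explosion with Slowly Decaying Step Sizes

**Proof of Proposition 4.** By (6), $1/\eta<H_0+2\eta\|X\|^2\tau$, which gives $\tau\ge\kappa\eta^{-2}$.

If $\tau\le\eta^{-2-\gamma}$, then (7) shows that $\max_{t\le\tau}\Phi_t$ is at least a constant times $\eta^{-1+\gamma}$. The upper bound follows from (8).

The sequence in Proposition 7 has length $o(\eta^{-2-\gamma})$ and ends at a state with $\eta\|W\|^2>1$. Each of its masks has probability at least $\min(\theta,1-\theta)^d$. Together with Proposition 8, this gives the lower bound. ∎

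### Proofs from Section 5: Steering the Factorization with Masks

We use three standard facts.

- **(F1)** A closed set $C$ is forward invariant under a smooth field $F$ if and only if $\operatorname{dist}(x+tF(x),C)=o(t)$ as $t\downarrow0$ for every $x\in C$ [17]. By composing short flows, invariance under finitely many fields then implies invariance under their combinations with smooth nonnegative coefficients.
- **(F2)** Every bounded gradient trajectory of a real analytic function converges to a critical point [18].
- **(F3)** For the gradient flow of a smooth function, the initial points whose trajectories converge to a strict saddle form a null set [19]. A strict saddle is a critical point, possibly not isolated, whose Hessian has a negative eigenvalue.

**Lemma 1.** *For one column, let $L_i=\|Y_i-uv^\top\|^2$ and $g=e^{L_1}+e^{L_2}$, where either*

*(a) $Y_1=Y_2\ne0$ has distinct nonzero singular values, or*

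*(b) $Y_1=2E_{ii}$ and $Y_2=2\varsigma E_{jj}$, with $i\ne j$ and $\varsigma=\pm1$.*

*From almost every starting point, the gradient flow of $g$ converges to a global minimizer. Its product is the best rank-one approximation of $Y_1$ in case (a), and one of $\frac12(e_i\pm e_j)(e_i\pm\varsigma e_j)^\top$ in case (b). Each minimizer attracts all nearby points with the same imbalance.*

*Proof.* The minimizers in (a) are given by the Eckart–Young theorem. In (b), $g\ge2e^{(L_1+L_2)/2}$ with equality if and only if $L_1=L_2$. The sum $L_1+L_2$ is minimized by the best rank-one approximations of $E_{ii}+\varsigma E_{jj}$. Among these, exactly the two stated matrices have $L_1=L_2$.

Consider a critical point with product $A$. Put $p=e^{L_1}/g$ and $Y=pY_1+(1-p)Y_2$. Then
$$Yv=\|v\|^2u,\qquad Y^\top u=\|u\|^2v,$$
so $A$ is zero or a term of a singular value decomposition of $Y$. Let $\sigma$ be the largest singular value of $Y$.

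If $\|A\|=\sigma$, the point is a global minimizer. This is clear in (a), and in (b) when $p=1/2$. In (b) with $p>1/2$ we would have $A=2pE_{ii}$, hence $L_1<L_2$ and $p<1/2$, a contradiction. The case $p<1/2$ is symmetric.

If $\|A\|<\sigma$, take a top singular pair $(a,b)$ of $Y$ that is a singular pair of both $Y_1$ and $Y_2$. The critical point equations give $u\perp a$ and $v\perp b$. Along $(u+xa,v+yb)$, neither $L_i$ changes to first order. The second-order term of $g$ is a positive multiple of
$$\|v\|^2x^2+\|u\|^2y^2-2\sigma xy,$$
which is indefinite. So the point is a strict saddle.

The flow conserves the imbalance and decreases $g$, so it is bounded. Now (F2) and (F3) give the convergence claim.

At a saddle, $A$ is zero or a lower singular term in (a), and is diagonal in (b). Thus saddles do not accumulate at minimizers. On a level set of the imbalance, each minimizer is therefore an isolated critical point and a strict local minimum. Hence it is asymptotically stable there. ∎

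**Proof of Proposition 5.** The flows of the $F_S$ conserve each $\delta_k$. They exist for all positive times, since $\frac{d}{dt}\|W\|^2=4\langle R_S,Z_S\rangle\le\|X\|^2$. Let $\mathcal R$ be the closure of the set reached from the initial state. It is forward invariant under every $F_S$.

*Step 1: placing one column.* We choose $w_1^*,w_2^*,\dots$ so that each slice
$$\mathcal R_k=\{y:(w_1^*,\dots,w_k^*,y)\in\mathcal R\}$$
has two properties. It contains the initial values of the columns after the $k$-th. It is also forward invariant under every field $F_S^{(k)}(y)=-\nabla_yf_S(w_1^*,\dots,w_k^*,y)$. Both properties hold for $k=0$.

Call a matrix *available* if it is a convex combination of the residuals $R_S$, $S\subseteq[k]$, of the columns placed so far. Suppose that $Y_1,Y_2$ are as in Lemma 1 and available, say $Y_i=\sum_S\pi_{i,S}R_S$. For suitable constants $C_i$, the function
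$$g_{k+1}(W)=\sum_{i=1,2}\exp\Big(2\sum_{S\subseteq[k]}\pi_{i,S}f_{S\cup\{k+1\}}(W)-C_i\Big)$$
restricts on the slice to the function $g$ of Lemma 1, evaluated at column $k+1$. By (F1), the gradient flow of $g$ preserves $\mathcal R_k$. It moves only column $k+1$. For almost every initial value, that column converges to a minimizer, which we take as $w_{k+1}^*$. This gives the first property.

For the second, let $y\in\mathcal R_{k+1}$. Follow $F_S^{(k)}$ from $(w_{k+1}^*,y)$ for a short time $t$, and then follow the flow of $g$ to its limit. By Lemma 1, column $k+1$ returns to $w_{k+1}^*$. Thus $\mathcal R_{k+1}$ contains $y+tF_S^{(k+1)}(y)+O(t^2)$, and (F1) applies.

Each placement has finitely many possible products. The exceptional initial states therefore form a finite union of null sets.

*Step 2: the list of products.* First use (a) with the targets $X-\sum_{i<k}\sigma_iE_{ii}$ to place $A_k=\sigma_kE_{kk}$ for $k\le r$. Now $R_{[r]}=0$ and each $\sigma_iE_{ii}$ is available.

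Whenever a further column is placed at $A$, the matrix $-A$ becomes available. We can then place $-A$ by (a), which makes $A$ available. So we can place any number of copies of $\pm A$, and make any bounded segment of the line $\mathbb RA$ available.

Do this for the matrices $\sigma_iE_{ii}$. Then use (b) for all $i<j\le r$ and both signs $\varsigma$. The products now span $\mathbb M$. By adding copies, we make the ball of radius $5$ in $\mathbb M$ available.

For a linear map $\mathcal L$ on $\mathbb M$, the conditions $\mathcal LA\in\mathcal T_A$ are linear. Hence there are finitely many unit rank-one matrices whose conditions imply all the others. Place these matrices too. Finally, add copies so that every product occurs at least three times. Padding with copies of $E_{11}$ makes the total number $h$ depend only on $X$. Call the resulting state $W^*\in\mathcal R$.

*Step 3: at $W^*$, a tangent $B$ with $\langle R_S,B_S\rangle=0$ for all $S$ is zero.* Masks of size one and two give
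$$\langle X-A_k,B_k\rangle=0,\qquad\langle A_j,B_k\rangle+\langle A_k,B_j\rangle=0\quad(j\ne k).$$
Applied to three copies of one product, the second identity gives $\langle A_k,B_k\rangle=0$. So it also holds for $j=k$.

If $\sum_kx_kA_k=0$, it follows that $\sum_kx_kB_k$ is orthogonal to every $A_j$, and hence is zero. Therefore $B_k=\mathcal LA_k$ for a skew-symmetric linear map $\mathcal L$ on $\mathbb M$. The first identity now gives $\mathcal LX=0$. By Step 2, $\mathcal LA\in\mathcal T_A$ for every rank-one $A$.

Thus $e^{t\mathcal L}$ is an isometry that fixes $X$ and preserves the set of rank-one matrices. It fixes the unique best rank-one approximation of $X$ and, by induction, every $E_{ii}$. It therefore preserves
$$\mathcal T_{E_{ii}}\cap\mathcal T_{E_{jj}}=\operatorname{span}(E_{ij},E_{ji}).$$
This plane contains only four unit rank-one matrices, and by continuity in $t$ each is fixed. Hence $\mathcal L=0$.

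*Step 4: from equalities to inequalities.* Let $g_{h+1}=\sum_Sf_S$, and let $\mathcal N$ be a small compact neighborhood of $W^*$. The imbalances are constant on $\mathcal R$. So minimizing $g_1$ over $\mathcal N\cap\mathcal R$, then $g_2$ over the minimizers, and so on up to $g_h$, leaves only $W^*$.

Consequently, for any open neighborhood $O$ of $W^*$, there is a combination $\Psi$ of $g_1,\dots,g_{h+1}$ with positive weights whose minimizers on $\mathcal N\cap\mathcal R$ all lie in $O$. This follows by induction on the number of functions. Choose a combination $\Psi'$ of $g_2,\dots,g_{h+1}$ that works on the set of minimizers of $g_1$. By compactness, $g_1+\varepsilon\Psi'$ then works for small $\varepsilon>0$.

Take $O\subset\mathcal N$ small, and let $\tilde W$ be a minimizer of $\Psi$. We have $-\nabla\Psi=\sum_S\pi_SF_S$ with smooth coefficients $\pi_S>0$. This field preserves $\mathcal R$, so by minimality it vanishes at $\tilde W$.

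Let $U^\circ$ be $U$ with its first $r$ rows set to zero. Pairing $\sum_S\pi_SF_S=0$ with $(U^\circ,0)$ gives $\sum_S\pi_S\|U_S^\circ V_S^\top\|^2=0$. The singleton terms force $U^\circ=0$, and the same argument applies to $V$. Thus the products of $\tilde W$ lie in $\mathbb M$.

For small $O$, property (E2) and the conclusion of Step 3 hold at $\tilde W$ by continuity. Moreover, $\sum_S\pi_S\langle R_S,B_S\rangle=0$ for every tangent $B$. If all terms are nonpositive, then all vanish, and $B=0$. This is (E1). ∎

**Proof of Proposition 6.** Suppose that all $\|B_G\|\le1$. For a pair $(\ell,y)$, write the variations of its two workers as
$$\ell(xy^\top+az^\top)\quad\text{and}\quad\tilde xy^\top+(\ell a+a')\tilde z^\top,\qquad z,\tilde z\perp y.$$
Project the rows of their sum onto $y^\perp$. This gives $\|\ell a(z+\tilde z)^\top+a'\tilde z^\top\|\le1$. Hence $\|\tilde z\|\le1$ and $\|z\|\le2$.

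Let $x_j$ and $x_j'$ be the vectors $x$ for the pairs $(\lambda^j,b_j)$ and $(\lambda^j,-b_j-b_{j-1}/\lambda)$. The anchor gives $\|x_0\|\le1$. Dividing the $j$-th triangle by $\lambda^j$ gives
$$\big\|(x_j-x_j')b_j^\top+\lambda^{-1}(x_{j-1}-x_j')b_{j-1}^\top\big\|\le7.$$
The angle between $b_j$ and $b_{j-1}$ is fixed, so $x_j-x_j'=O(1)$ and $x_{j-1}-x_j'=O(\lambda)$. All the vectors $x$ are therefore $O(K\lambda)$. The first variation of each pair is $O(K\lambda^{K+1})$, and the norm of the second is larger by at most $1$. ∎

**Proof of Proposition 7.** Fix an even $K\ge4$ with $5/K<\gamma$, and put
$$\nu=\frac1{r\sqrt{3K+2}},\qquad c_0=\frac\nu{200},\qquad c_1=\frac{\nu c_0}{50},\qquad \rho=\eta^{3/K},\qquad s=\eta^{2+5/K}.$$
Choose an integer $N>2/c_1$ with $c_1(Nc_1/2-1)^2>16$. We use the following columns:

- $h$ columns for an engine;
- $6K+4$ columns for each of $3N$ levers;
- *supply* columns with products $\sigma_iE_{ii}$ for $i\le r$, and with products $E$ and $-(1+\rho)E$ for each $E=\pm E_{ij}\in\mathbb M$.

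Their total number $d_0$ depends only on $X$ and $\gamma$. Any further columns are assigned the product $E_{11}$.

Fix $W_0$ outside a null set. By Proposition 5, the flows bring the first $h$ columns arbitrarily close to a fixed engine. By Lemma 1(a) with $Y_1=X$, singleton flows bring all other products arbitrarily close to $E_{11}$. Implicit constants below may depend on $X,K,d,W_0$, and $o(1)$ refers to $\eta\to0$.

Choose unit vectors $a_1,b_0\in\mathbb R^r$ with no zero coordinate and with $a_1^\top A_kb_0\ne0$ for every engine product. Let $a_2,a_3$ be the unit vectors at angles $\pm\pi/3$ from $a_1$ in a plane $\Pi\subseteq\mathbb R^r$. For each $i\le3$, build $N$ of the levers with $a=a_i$ and $a'\in\Pi$. All levers use the same $b_0,b_1$.

*Step 1: measuring the distance to a reference.* Let $\omega$ be the norm of the rows of $U$ and $V$ after the $r$-th. These rows evolve by
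$$U_S^\circ\leftarrow U_S^\circ(I-\eta_tV_S^\top V_S),$$
and symmetrically for $V$. So $\omega$ does not increase as long as the retained columns satisfy $\eta\|W_S\|^2\le2$. The first $r$ rows follow iteration (1) for the $r\times r$ problem, up to an error $O(\eta\omega^2\|W_S\|)$ per step. In Steps 1–4, products and residuals refer to these first $r$ rows, while $\delta_k$ refers to the whole column.

Let $w=(u,v)$ have product $A\ne0$ and satisfy $1/\beta\le\|u\|/\|v\|\le\beta$. Let $P$ be the orthogonal projection onto $\mathcal T_A$, and note that $R\cdot w=(PR)\cdot w$. The product of $w+\xi\cdot w$ is
$$A+\xi vv^\top+uu^\top\xi+\xi A^\top\xi.\tag{9}$$
The linear part is invertible on $\mathcal T_A$, with eigenvalues $\|u\|^2$, $\|v\|^2$ and $\|w\|^2$. By the inverse function theorem, every rank-one *reference* $A^*\in\mathbb M$ with $\|A^*-A\|/\|A\|$ small equals (9) for a unique small $\xi\in\mathcal T_A$. We call $\xi$ the *defect*. By scale invariance and compactness, the constants in this statement depend only on $\beta$ and $r$.

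Let $w'=w+\eta_tR\cdot w$. Then
$$w'+(\xi-\eta_tR)\cdot w'=w+\xi\cdot w+\eta_t(\xi-\eta_tR)\cdot(R\cdot w).$$
Suppose that the column and the reference also undergo relative perturbations of size at most $\varepsilon'$. The identity shows that the new defect and projection satisfy
$$\xi'=P'(\xi-\eta_tR)+O_\beta\big(\eta\|R\|(\|\xi\|+\eta\|R\|)+\varepsilon'\big),\qquad\|P'-P\|=O_\beta(\eta\|R\|+\varepsilon').\tag{10}$$

*Step 2: holding columns in place.* Let $J\supseteq[h]$ be a set of *held* columns. Their references are the engine products for $k\le h$, and arbitrary rank-one matrices in $\mathbb M$ with norms in $[\sigma_r,3]$ otherwise.

Property (E1) extends to $J$. Indeed, suppose that $\langle R_S,B_S\rangle\le0$ for all $S\subseteq J$. Then $B$ vanishes on $[h]$. For any other $k$ we get $\langle R_S-A_k,B_k\rangle\le0$ for all $S\subseteq[h]$, so $B_k=0$ by (E2). By compactness there is $\kappa>0$ such that
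$$\max_{S\subseteq J}\langle R_S,B_S\rangle\ge\kappa\|B\|\tag{11}$$
for all tangent $B$, at all products close enough to such references.

Let $\xi=(\xi_k)_{k\in J}$ be the vector of defects. A *round* has three parts.

1. Apply every mask $S\subseteq J$ once, starting with the singletons.
2. Make $n_0$ corrections. A correction uses the mask given by (11) for $B=\xi$ if $\|\xi\|\ge C_1\eta$, and the empty mask otherwise.
3. Optionally apply one extra mask whose residual is $o(1)$, and move the references by at most $\varepsilon\eta$. The extra mask may contain columns outside $J$. It is used only when $\omega\le\eta^3$ and $\eta\|W_S\|^2\le2$.

We claim that there are constants $n_0,C_1,C,D,\varepsilon,\zeta$ with the following property. Suppose that initially $\|\xi\|,\omega\le\zeta$ and $|\delta_k|\le\|W_0\|^2+1$. Then, for small $\eta$ and any number of rounds, $|\delta_k|\le D$ on $J$, and each round replaces $\|\xi\|$ by at most
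$$\max(\|\xi\|-\eta,\ C\eta).\tag{12}$$

To prove this, assume for now a ratio bound $\beta$. We choose $n_0,C_1,C,D$ independently of $\beta$. If $\zeta,\varepsilon,\eta$ are small in terms of $\beta$, then by (10) a step subtracts $\eta_tP_kR_S$ from each retained $\xi_k$, up to a total error $\kappa\eta/8$. Let $C_0\ge1$ be such that these increments together with the error, and also each move of the references, change $\xi$ by at most $C_0\eta$. The residuals are bounded in terms of the references, so $C_0$ does not depend on $\beta$.

Apart from the error, a correction leaves a squared norm of at most
$$\|\xi\|^2-\kappa\eta\|\xi\|+C_0^2\eta^2.$$
With $C_1=2C_0^2/\kappa$, each nontrivial correction therefore lowers $\|\xi\|$ by at least $\kappa\eta/8$, error included. Taking $n_0\ge8(2^d+3)C_0/\kappa$ gives (12) with $C=C_1+2C_0$.

Next apply (11) to the family whose only nonzero member is $B_k=A_k$. It shows that some mask in the first part of the round contains $k$ and satisfies
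$$\|R_S^\top u_k\|\ge\kappa\|u_k\|/2,\qquad\|R_Sv_k\|\ge\kappa\|v_k\|/2.$$
By (3), the change of $\delta_k$ over the round is at most
$$\eta^2\big(C_2\|v_k\|^2-\kappa^2\|u_k\|^2/20\big),$$
where $C_2$ does not depend on $\beta$. Since $\|u_k\|\|v_k\|$ is bounded, this is negative once $\delta_k$ exceeds a constant independent of $\beta$. The same argument applies to $-\delta_k$. This gives $D$.

The products are bounded away from zero, so $D$ determines a ratio bound. We fix $\beta$ to be twice that bound and then choose $\zeta$ and $\varepsilon$. The claim follows by induction on the rounds.

*Step 3: assembling the levers.* Iteration (1) is Euler's method for the flows of the $F_S$. Hence $O(1/\eta)$ masks lead to the initial situation of Step 2, with $J=[d]$ and reference $E_{11}$ outside the engine.

Because $r\ge2$, any two permitted references are joined by a path of permitted references of bounded length. In $O(1/\eta)$ rounds, move the references to the supply products and to the levers with $\lambda=1$.

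The singletons of each round multiply $\omega$ by at most $1-\kappa'\eta$, for a constant $\kappa'>0$. After $O(\eta^{-1}\log(1/\eta))$ further rounds, all defects are $O(\eta)$ and $\omega\le\eta^3$. From then until the end of Step 4, the outer rows perturb the residuals by $O(\eta^2)$ and the updates of the first $r$ rows by $O(\eta^6)$. These errors are absorbed in the estimates below.

Now remove all workers from $J$. They do not move until an extra mask contains them.

*Step 4: raising a lever.* We treat the levers one at a time. In each round we use one extra mask and multiply $\lambda$ by $1+s$. We stop when $L=\lambda^K$ reaches $c_1/\eta$, which takes $O(s^{-1}\log(1/\eta))$ rounds. All references move by relative amounts $O(s)=o(\eta)$ per round. So the held columns, including the pins, stay within $O(\eta)$ of their references.

Put $\Lambda=2C_K\lambda^{K+1}$ and $\Delta=c_0\rho/(L+D)$. Since $\lambda=O(\eta^{-1/K})$ and $\eta(L+D)\le2c_1$,
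$$\Lambda\Delta=o(1),\qquad\Lambda s=o(\eta\rho),\qquad\eta\rho\le\nu\Delta/25.\tag{13}$$
We maintain two invariants.

- **(I1)** Each worker belonging to a pair $(\ell,y)$ has $\|w_k\|^2\le7(D+\ell)$.
- **(I2)** There are matrices $\Xi_G\in\mathbb M$, one per group, with $\|\Xi\|\le\Delta$ and $\xi_k=P_k\sum_{G\ni k}\Xi_G$ for every worker.

A worker's product has norm at least $\ell/2$. So (I1) gives a uniform ratio bound, and (10) applies.

When the defects are $O(\Delta)$, the projections $P_k$ differ from those at the references by $O(\Delta)=o(1/\Lambda)$. Proposition 6 then holds at the actual products with constant $\Lambda$. Taking adjoints, we obtain:

$(*)$ Every tangent family $(\xi_k)$ on the workers can be written as $\xi_k=P_k\sum_{G\ni k}\Xi_G$ with $\|\Xi\|\le\Lambda\|\xi\|$.

At $\lambda=1$ the defects are $O(\eta)=o(\Delta)$, so both invariants hold initially.

The vector $\Xi$ has $\nu^{-2}$ entries. Hence there are a group $G$ and a matrix $E=\pm E_{ij}$ with $\langle\Xi_G,E\rangle\ge\nu\|\Xi\|$. As the extra mask, retain the group $G$ and the supply columns
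$$\sigma_1E_{11},\ \dots,\ \sigma_rE_{rr},\ E,\ -(1+\rho)E.$$
At the references, its residual is exactly $\rho E$.

A group has at most three workers, and a worker is in at most three groups. By (9) and the invariants, the actual residual $R$ satisfies
$$\|R-\rho E\|\le3\cdot7(D+L)\cdot3\Delta\,(1+o(1))+O(\eta)\le65c_0\rho.$$
Thus $\|R\|\le2\rho$ and $\langle\Xi_G,R\rangle\ge\frac23\nu\rho\|\Xi\|$. Also $\eta\|W_S\|^2\le42c_1+o(1)<2$. So this mask is permitted in Step 2.

Let $\tilde\Xi$ be $\Xi$ with $\Xi_G$ replaced by $\Xi_G-\eta_tR$. If $\|\Xi\|\ge\Delta/2$, then (13) gives
$$\|\tilde\Xi\|^2\le\|\Xi\|^2-\tfrac43\nu\eta_t\rho\|\Xi\|+4\eta_t^2\rho^2\le\|\Xi\|^2-\nu\eta_t\rho\|\Xi\|.$$
Otherwise $\|\tilde\Xi\|\le\Delta/2+2\eta\rho$. In both cases
$$\|\tilde\Xi\|\le\Delta-\nu\eta\rho/4.$$

By (10), the defects after the extra mask and the change of $\lambda$ are
$$\xi_k'=P_k'\sum_{G'\ni k}\tilde\Xi_{G'}+O(\eta\rho\Delta+s).$$
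The error is a tangent family. By $(*)$ and (13), it can be absorbed by changing $\tilde\Xi$ by $o(\eta\rho)$. The tolerance $\Delta$ shrinks by only $O(s\Delta)=o(\eta\rho)$. So (I2) is preserved.

By (3), the total change in a worker's imbalance so far is at most
$$O\big(\eta^2\rho^2s^{-1}\log(1/\eta)\big)(D+\ell)=o(D+\ell).$$
Its product has norm at most $(\sqrt6+o(1))\ell$. Since $\|w_k\|^2\le|\delta_k|+2\|A_k\|$, (I1) is preserved as well.

At the end, each top worker built with $a_i$ has imbalance $o(1/\eta)$, and therefore equals
$$\pm\sqrt{c_1/\eta}\,\big((a_i,b_0)+o(1)\big).$$

*Step 5: producing three unstable columns.* From now on we stop running rounds and work with whole columns. For each $i\le3$, apply once the mask consisting of the $N$ top workers built with $a_i$. Up to a relative error $o(1)$, it multiplies each of them by $1-Nc_1\eta_t/\eta$. By the choice of $N$, each now has $\eta\mu_k\ge16$.

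Select one of them for each $i$, and relabel these as columns $1,2,3$. Their *directions* $A_i/\|A_i\|$ are $Q_i+o(1)$, where $Q_i=a_ib_0^\top$. We have
$$\langle Q_1,Q_2\rangle=\langle Q_1,Q_3\rangle=\tfrac12,\qquad\langle Q_2,Q_3\rangle=-\tfrac12.\tag{14}$$

For every other column, $\mu_k$ is bounded away from zero, and so is the absolute inner product of its direction with some $Q_i$. For engine, supply and spare columns, the latter follows from the choice of $a_1$ and $b_0$. For lever columns, the left vector of the reference lies in $\Pi$, and the right vector is, up to sign, a nonnegative combination of $b_0$ and $b_1$.

A singleton step on a column with $q=\eta\mu\ge16$ gives
$$u'=(1-\eta_t\|v\|^2)u+\eta_tXv,\tag{15}$$
and symmetrically for $v$. The norm of the second term is at most $2\|X\|/\mu$ times that of the first. Hence $q'\ge\frac9{64}q^3\ge q^2$. Repeated singleton steps change the direction by only $O(\eta)$ in total.

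*Step 6: aligning all columns.* Let $i\le3$ and $k\ne i$, and suppose that the inner product of their directions is bounded away from zero. Put $M=\max(1/\eta,\|W\|)$. To let $i$ *act on* $k$, repeat the mask $\{i\}$ until $\eta\mu_i\ge M^5$, and then apply $\{i,k\}$ once. The result is
$$w_k'=-\eta_t\big(\langle v_i,v_k\rangle u_i,\ \langle u_i,u_k\rangle v_i\big)+O(M^3).$$
Both halves of the main term have norm at least a constant times $M^5$. So column $k$ acquires the direction $\operatorname{sign}\langle A_i,A_k\rangle\,Q_i+o(1)$. Column $i$ undergoes (15) with $X-A_k$ in place of $X$, so its direction changes by $o(1)$. Both columns now have $\mu\ge\eta^{-4}$.

For each $k>3$, at most two actions bring its direction to $\pm Q_1+o(1)$. If the sign is negative, let columns $2$, $3$ and $1$ act on it in that order. By (14), its direction passes through $-Q_2$ and $+Q_3$ to $+Q_1$. Finally, let column $1$ act on columns $2$ and $3$. All directions are now $Q_1+o(1)$, so the state is $\eta$-aligned.

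An action takes $O(\log\log M)$ steps, and a step raises $\log\log\max(1/\eta,\|W\|)$ by at most a constant. There are boundedly many actions, so Step 6 uses $O(\log\log(1/\eta))$ masks. The whole sequence has length $O(\eta^{-2-5/K}\log(1/\eta))=o(\eta^{-2-\gamma})$. ∎

**Proof of Proposition 8.** Let $\mathcal E$ be the event that, for every $j\ge1$, every column is retained at least $j$ times in the first $\lceil2j/\theta\rceil$ steps from $t_0$. By the strong law of large numbers, there is $j_0$ such that this holds for all $j\ge j_0$ with probability at least $1/2$. Conditioning on the first $\lceil2j_0/\theta\rceil$ masks being full can only help. So $\mathcal E$ has a positive probability depending only on $d$ and $\theta$.

On $\mathcal E$, the $j$-th update of a column uses a step size $\eta_t\ge\theta\eta/(6j)$, because $\alpha\le1$. Replacing $w_k$ by $-w_k$ is a symmetry of (1), and we apply it after every update of column $k$. We prove by induction that:

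- all $u_k$ stay in one circular cone of half-angle less than $\pi/4$, and likewise all $v_k$;
- before its $j$-th update, a column has $\mu_k\ge\eta^{-2^{j+1}}$.

For small $\eta$, the second property implies $\eta_t^2\mu_k\ge64$ at that update. Hence $q=\eta_t\mu_k$ satisfies $q\ge8\sqrt{\mu_k}\ge8\eta^{-2^j}$. The update reads
$$-u_k'=\eta_t\sum_{l\in S}\langle v_l,v_k\rangle u_l-(u_k+\eta_tXv_k).$$
Within each cone all inner products are nonnegative. So the first term lies in the cone and has norm at least $\eta_t\|v_k\|^2\|u_k\|$. The second term has norm at most $2/q$ times this quantity. The same holds for $v_k$.

It follows that $\mu_k'\ge\frac12q^2\mu_k\ge\mu_k^2$, and that the half-angles of the cones need to grow by at most $4/q$. Their total growth is at most $d\sum_{j\ge1}\eta^{2^j}<\pi/8$. This completes the induction.

On $\mathcal E$, the number of updates of every column grows linearly in $t$. Therefore the run explodes. ∎
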